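# Recommendation Systems for Users Who Want More Than One Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch, Patt-Shamir, Peleg and Tuttle call a set $U$ of users who all like a set $P$ of products a *special interest group*. Nothing is assumed about the members' other tastes. With $m$ users and $n$ products, their algorithm gives every member one good product after $O(n/|P|+m\log m)$ expected probes by the group. We ask what happens when every user wants $r$ different good products.

For groups with $2r\le|P|\le n/2$, we determine the optimal expected number of probes beyond the unavoidable $r|U|$, for centralized algorithms facing adaptive dishonest users. Up to polylogarithmic factors it is

$$rq+\min\bigl\{q|U|,\ m+r\sqrt{q|U|}\bigr\},\qquad q=n/|P|.$$

One exponential-time algorithm attains this bound for all groups at once. For fixed $\epsilon>0$, a quasi-polynomial algorithm uses $(1+\epsilon)r|U|+\tilde O(m+n)$ probes, so the term $m$ is paid only once. Both algorithms rely on a few users who probe far more than the rest. Such critics are dispensable for one product, but we show that they can be necessary for many.

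## 1 Introduction

In the recommendation problem of [4, 9], each of $m$ users regards some of $n$ products as good. A user finds out whether a product is good by probing it, and an algorithm decides who probes what. Awerbuch, Patt-Shamir, Peleg and Tuttle [4] showed that a user can be helped without having the same taste as anyone else. It suffices to belong to a special interest group (SIG), which is an all-ones submatrix $U\times P$ of the preference matrix. Their distributed algorithm needs no committee of critics, and the members of a SIG find one good product each in $O(n/|P|+m\log m)$ expected probes in total.

A reader who has finished one book usually wants another. If the members of $U$ have identical tastes, the next book is easy: follow whoever recommended the first. In a SIG this fails, since almost everything a fellow member likes may lie outside $P$. Paying the bound of [4] once per product would cost about $rm$ probes for $r$ products. Must the group pay again each time?

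In a centralized system it need not. Call the probes of $U$ beyond $r|U|$ its *waste*. Write $q=n/|P|$, and let $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $mn$. We prove the following.

- **Few probes.** For $0<\epsilon\le1$, a centralized algorithm gives every SIG with $|P|\ge r$ expected waste $\epsilon r|U|+\tilde O(m+n/\epsilon)$, in time $m^{O(\log n/\epsilon)}$. It tolerates any number of dishonest users who see past coin flips (Theorem 3.1).
- **Optimal waste.** An exponential-time centralized algorithm, which knows only $m$, $n$ and $r$, gives every SIG with $|P|\ge2r$ expected waste
$$\tilde O\bigl(rq+\min\{q|U|,\ m+r\sqrt{q|U|}\}\bigr)$$
(Theorem 4.2). With adaptive dishonest users, this is optimal up to polylogarithmic factors whenever $2r\le|P|\le n/2$ (Theorem 5.1).
- **The need for critics.** Let $m=n$ and $|P|=2r$, and suppose that an adversary decides who probes next. For $r\ge\sqrt n$, a deterministic exponential-time algorithm with a shared billboard still uses $\tilde O(r|U|+n)$ probes. For $r=n^\alpha$ with $0<\alpha<1/2$, dishonest users force a polynomial loss. For $r\le(n/16)^{1/6}$, a factor $\tilde\Omega(r)$ is lost even if everybody is honest (Corollary 5.1).

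For example, when $m=n$ and $|P|=2r\le n/2$, the optimal worst-case waste is $\tilde\Theta(\min\{n\sqrt r,\ n^2/r\})$. It rises with the demand until $r=n^{2/3}$ and then falls.

**Related work.** The follow-up [5] also seeks one good object per user. The results we know for many objects assume similarity on the whole product set. Users with identical preference vectors can reconstruct them cheaply [2, 3]. Users with nearby vectors can do so with error governed by their Hamming diameter [1], which for a SIG may be close to $n$. Recommendation without repetition has been studied for random user and item types [7, 12].

The closest worst-case result is that of Pasteris et al. [15]. They obtain optimal regret $O(\min\{C,D\}(m+n))$ for matrices with $C$ distinct rows and $D$ distinct columns, under arbitrary arrivals, and extend the upper bound to perturbations of such matrices. A matrix containing a large SIG may be far from all matrices with small $C$ or $D$. We know of no earlier bound for repeated recommendations that assumes only a SIG.

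We use several known ideas. Section 3 combines the intersection algorithm for conjunctions [16] with multiplicative weights [13], experts that run a learner on a guessed subsequence [6], and occasional paid observations [8]. Section 4 uses a potential in the style of Erdős and Selfridge [10], and switches between algorithms after each mistake as in [15]. The main lower bound uses density restoration [11].

**Paper organization.** Section 2 defines the model. Sections 3 and 4 give the algorithms, and Section 5 gives the lower bounds. Section 6 discusses running time and open questions.

## 2 Formal Model

**The problem.** There are $m\ge2$ users, a set $\mathcal P$ of $n\ge2$ products, and a demand $1\le r\le n$. User $u$ likes a fixed set $good(u)\subseteq\mathcal P$. A *probe* asks one user about one product, and no user probes the same product twice. A user is *satisfied* once it has given $r$ good answers. It is *finished* once it is satisfied or has probed everything.

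Honest users answer truthfully. Dishonest users answer as directed by an adversary that knows all preferences and the whole past, including past coin flips. Unlike the adversary of [4], it does not see future coin flips. An *environment* consists of the preferences, the set of dishonest users and the adversary. It is fixed before the execution.

DEFINITION 2.1. *A* SIG *is a pair $(U,P)$, where $U$ is a nonempty set of honest users, $|P|\ge r$, and $P\subseteq good(u)$ for all $u\in U$. Its* cost *is the number of probes made by its members. Its* waste *is its cost minus $r|U|$.*

Throughout, $q=n/|P|$ and $H_n=\sum_{i\le n}1/i$. Algorithms are not told the SIG.

**Centralized and distributed algorithms.** A *centralized* algorithm chooses which user probes next, and runs until all users are finished. It may ask a satisfied user for further probes, and these count toward the cost.

For a *distributed* algorithm, the adversary chooses which user moves next. If that user is unfinished, it must probe one product. Answers are posted on a public append-only billboard, as in [2, 5].

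## 3 Centralized algorithm

The algorithm keeps a weighted collection of *lists*, which are sets of products. It serves a user by trying random lists, staying with a list while the answers are good enough. Occasionally it makes the user a critic instead.

Fix $\lambda>1$, and put $\gamma=1-\lambda^{-1/2}$ and $\ell=\lceil2\ln n/\ln\lambda\rceil$.

DEFINITION 3.1. *A list $Q$* suits *a set $G$ of products if $|Q|\ge r$ and $|Q\setminus G|\le\gamma(|Q|-r+1)$.*

> **Algorithm $\mathcal A_{\rm crit}(\lambda)$**
>
> Start with the single list $\mathcal P$, of weight 1 and depth 0. Serve the users one after another. For user $u$, run iterations $t=1,2,\dots$ until $u$ is finished. Each iteration is a review with probability $1/n$, and a trial otherwise.
>
> **Trial.** Draw a list $Q$ with probability proportional to its weight. If $u$ has already probed all of $Q$, let it probe any one new product. Otherwise, let it probe the rest of $Q$ in random order. Stop when $u$ is satisfied, when $Q$ runs out, or when the number of probes in this trial exceeds $\lambda$ times the number of good answers in it.
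>
> **Review.** Let $u$ probe all remaining products, and let $G$ be the set it has reported good. Let $v$ be the fraction of the weight on lists that suit $G$. If $tv\le1$, double the weights of those lists. For every other list $Q$ of depth less than $\ell$, keep $Q$ and add a child $Q\cap G$, one level deeper and with $1/m$ times its weight.

Figure 1: The centralized algorithm.

THEOREM 3.1. *In every environment, Algorithm $\mathcal A_{\rm crit}(\lambda)$ gives every SIG expected cost at most*

$$\lambda r|U|+O\bigl(\sqrt\lambda\,(m\log n+n\ell\log m)\bigr).$$

*It runs in time $(m+1)^\ell\,\mathrm{poly}(m,n)$.*

Taking $\lambda=1+\epsilon$ gives the first result of the introduction. Taking $\lambda=n^\delta$ for a constant $\delta>0$ gives cost $n^\delta\,\tilde O(r|U|+m+n)$ in polynomial time.

Let $\tau_u$ be the number of iterations started for $u$. Every iteration probes a new product, so $\tau_u\le n$.

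LEMMA 3.1. *For every SIG,*

$$\sum_{u\in U}\mathbf E[\tau_u]=O\bigl(\sqrt\lambda\,(m\log n+n\ell\log m)\bigr).$$

*This remains true if the service of a user may be cut short, outside a review, by a rule that does not see future coin flips.*

**Proof:** Call a review *timely* if $tv\le1$. We show that a member who needs many iterations is likely to give a timely review, and then that members give few timely reviews.

*A suitable list often succeeds.* Let $u\in U$ be unsatisfied and let $Q$ suit $good(u)$. Put $y=|Q|-r+1$ and $b=|Q\setminus good(u)|$, so that $b\le\gamma y<y$. Then $Q$ contains at least $r$ good products. Its unprobed part contains at least $y-b$ good products and at most $b$ bad ones, so its bad fraction is at most $\gamma$.

A trial of $Q$ therefore satisfies $u$ unless some prefix of the random order has bad fraction above $1-1/\lambda$. The bad fractions of the prefixes, read from longest to shortest, form a martingale. By Doob's inequality, the trial succeeds with probability at least

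$$1-\frac{\gamma}{1-1/\lambda}=\frac1{1+\sqrt\lambda}.$$

*Iterations produce timely reviews.* Condition on the history before $u$ is served. This determines the fraction $v$ of weight that suits $good(u)$. Put $K=\lfloor1/v\rfloor$, with $K=\infty$ if $v=0$. Each iteration is the last with conditional probability at least $v/(1+\sqrt\lambda)$. For $v>0$ we have $1/v\le2K$, so

$$\mathbf E[(\tau_u-K)^+]\le2K(1+\sqrt\lambda)\,\mathbf P[\tau_u>K]\le2(1+\sqrt\lambda)\,\mathbf E[\min(\tau_u,K)].$$

The probability that $u$ gives a timely review is exactly $\mathbf E[\min(\tau_u,K)]/n$. Hence, if $Y$ counts the timely reviews by members,

$$\sum_{u\in U}\mathbf E[\tau_u]\le(3+2\sqrt\lambda)\,n\,\mathbf E[Y].\tag{1}$$

*The total weight grows slowly.* A review in iteration $t$ multiplies the total weight by at most $1+1/m+1/t$, whatever the critic reports. Each user reviews at most once, and does so in iteration $t$ with probability at most $1/n$. So the final total weight $W$ satisfies

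$$\mathbf E[\ln W]\le1+mH_n/n.\tag{2}$$

*One list grows quickly.* We follow a list $Q^*\supseteq P$, initially $\mathcal P$. When a member gives a review that $Q^*$ does not suit, we move to its child, which still contains $P$.

Let $x=|Q^*|-|P|+1$, so that $1\le x\le n$. A move deletes more than $\gamma(|Q^*|-r+1)\ge\gamma x$ products, and so divides $x$ by more than $\sqrt\lambda$. Thus fewer than $\ell$ moves are called for, and the required child always exists.

Every timely review by a member either causes a move or doubles the weight of $Q^*$. Weights never decrease, so $W\ge2^{Y-\ell}m^{-\ell}$. By (2), $\mathbf E[Y]=O(\ell\log m+mH_n/n)$, and (1) completes the proof. ∎

**Proof of Theorem 3.1:** A trial with $g$ good answers makes at most $\lambda g+1$ probes. So the trials of $u$ cost at most $\lambda r+\tau_u$. A review costs at most $n$ and occurs with probability $\mathbf E[\tau_u]/n$. The cost bound now follows from Lemma 3.1.

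Each list is determined by the at most $\ell$ critics who created it and its ancestors. Hence there are at most $(m+1)^\ell$ lists. ∎

Intuitively, a few well-chosen members suffice to cut the product set down to a list that serves the rest. The algorithm cannot recognize those members, so it tries all small sets of critics and lets the weights decide.

## 4 Distributed algorithm

The next algorithm uses no critics. It charges each member roughly what that member would pay to find one product of $P$ alone.

**4.1 Algorithm.** Fix positive numbers $\rho(p)$, for $p\in\mathcal P$, with sum 1. Let $seen(u)$ be the set of products that $u$ probed before its current step.

> **Algorithm $\mathcal A_{\rm pot}(\rho)$**
>
> Every pair $(A,B)$, with $A$ a nonempty set of users and $B$ a nonempty set of products, starts with weight $(2m)^{-|A|}(2n)^{-|B|}$.
>
> When $u$ reports that $p$ is bad, update each pair with $u\in A$. If $p\in B$, set its weight to zero. Otherwise multiply its weight by $1+\rho(B\setminus seen(u))$. Good answers change no weights.
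>
> An unfinished user probes the new product whose bad answer would leave the least total weight. Ties are broken in a fixed order.

Figure 2: The distributed algorithm.

Everybody can compute the prescribed probe from the billboard, so posts about any other product are ignored.

**4.2 Analysis.**

LEMMA 4.1. *In every execution, every SIG satisfies*

$$\sum\rho(P\setminus seen(u))\le|U|\log_2(2m)+|P|\log_2(2n),$$

*where the sum is over all bad answers by members $u$.*

**Proof:** The initial total weight is at most $(e^{1/2}-1)^2<1$. Suppose that $u$ drew a new product with probability proportional to $\rho$ and reported it bad. A pair with $u\in A$ and $x=\rho(B\setminus seen(u))$ would be set to zero with probability at least $x$, and otherwise multiplied by $1+x$. Since $(1-x)(1+x)\le1$, the expected total weight would not increase. The actual choice is at least as good, so the total weight stays below 1.

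The pair $(U,P)$ is never set to zero. Take the logarithm of its weight and use $\log_2(1+x)\ge x$ for $0\le x\le1$. ∎

THEOREM 4.1. *Let $(U,P)$ be a SIG with $|P|\ge2r$. The following hold under every schedule.*

*(a) For uniform $\rho$, its members give at most $2q|U|\log_2(2m)+2n\log_2(2n)$ bad answers in every execution.*

*(b) Suppose that the products are put in a public uniformly random order, and the $i$th has $\rho=1/(iH_n)$. Then the members give $\tilde O(q|U|+rq)$ bad answers in expectation.*

Users stop once satisfied, so in a complete execution the number of bad answers equals the waste.

**Proof:** An unsatisfied member has seen fewer than $r$ products of $P$. In (a), every term in Lemma 4.1 is therefore at least $1/(2q)$.

For (b), apply the lemma to the first $2r$ products of $P$ in the order. If the last of them has position $y$, every term is at least $r/(yH_n)$. Finally, $\mathbf E[y]=2r(n+1)/(|P|+1)\le2rq$. ∎

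**4.3 Running both algorithms together.** A centralized system can obtain the better of the two guarantees without knowing anything about the SIG.

THEOREM 4.2. *There is a centralized algorithm, given only $m$, $n$ and $r$, under which every SIG with $|P|\ge2r$, in every environment, has expected waste*

$$\tilde O\bigl(rq+\min\{q|U|,\ m+r\sqrt{q|U|}\}\bigr).$$

**Proof:** Put the products in random order. We run $J=O(\log m\log n)$ components. One is the algorithm of Theorem 4.1(b). The others are copies of $\mathcal A_{\rm crit}(1+2^{-j})$ on the first $\min(2^i,n)$ products, for $1\le i\le\lceil\log_2n\rceil$ and $0\le j\le\lceil\log_2m\rceil$. Each component sees only the answers to its own requests. Repeated requests are answered from memory.

Users are served one at a time, and the components take turns in a cycle. A turn of $\mathcal A_{\rm pot}$ ends at a bad answer. A turn of $\mathcal A_{\rm crit}$ ends at a bad answer in a trial, or at the end of an iteration. A component that regards the user as finished passes. The user is dismissed as soon as it is finished, except that a review in progress is completed.

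Let $c_u$ be the number of cycles started for member $u$. Its waste is at most the number of its bad answers outside reviews plus the number of its probes in reviews. A turn contributes at most 1 to the first quantity, and at most 1 in expectation to the second. So the expected waste of $U$ is at most $2J\sum_{u\in U}\mathbf E[c_u]$.

A component whose product set contains $r$ products of $P$ never passes while a member is being served. Hence $c_u$ is at most one more than its number of turns. Applied to $\mathcal A_{\rm pot}$, this gives

$$\sum_{u\in U}\mathbf E[c_u]=\tilde O(q|U|+rq).$$

Now condition on the order. Take the shortest available prefix containing $r$ products of $P$, and let $n'$ be its length. Then $\mathbf E[n']\le2rq$. Take $\epsilon=2^{-j}$ within a factor 2 of $\min\{1,\sqrt{q/|U|}\}$. The trials of this component yield at most $\epsilon r+\tau_u$ bad answers from $u$, so it takes at most $\epsilon r+2\tau_u$ turns. By Lemma 3.1,

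$$\sum_{u\in U}\mathbf E[c_u]\le\epsilon r|U|+\tilde O(m+rq/\epsilon)=\tilde O\bigl(m+rq+r\sqrt{q|U|}\bigr).\qquad∎$$

## 5 Lower bounds

**5.1 The optimal waste.** Every term of Theorem 4.2 is needed.

THEOREM 5.1. *Let $1\le a\le m$ and $2r\le s\le n/2$, and put $q=n/s$. For every centralized algorithm there is an environment containing a SIG with $|U|\le a$, $|P|=s$ and expected waste*

$$\tilde\Omega\bigl(rq+\min\{qa,\ m+r\sqrt{qa}\}\bigr).$$

Fix these parameters and the algorithm. We say that waste $w$ *can be forced* if such a SIG has expected waste at least $w$ in some environment. By averaging, a random environment suffices. Users not mentioned in a construction are honest and like nothing.

LEMMA 5.1. *Waste $\Omega(rq)$ can be forced, and so can waste $\Omega(\min\{m,qa\})$.*

**Proof:** Let one user like a uniformly random set of $s$ products. Its expected waste is at least $r(n+1)/(s+1)-r\ge rq/4$.

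For the second bound, fix $g=\lfloor q\rfloor\ge2$ disjoint sets of $s$ products. Let each of $m'=\min\{m,ga\}$ users like exactly one of these sets, chosen independently and uniformly. Each such user tries at least $(g-1)/2$ wrong sets in expectation. Fix an assignment with total expected waste at least $m'(g-1)/2$. These users split into at most $g+m'/a\le2g$ SIGs of size at most $a$. One of them has expected waste at least $m'/8$. ∎

The square-root term needs dishonest users. Put $k=16\lceil\log_2(mn)\rceil$.

LEMMA 5.2. *If $h$ is an integer with $\max\{k,\ 30kr/q\}\le h\le r/4$, then waste $\Omega(\min\{ra/h,\ rqh/k^2\})$ can be forced.*

The idea is that dishonest users dislike products of $P$ just often enough to cancel the members' approval. A user then discloses nothing about $P$ until it has probed $h$ of its products. The difficulty is that an algorithm which has learned a few products of $P$ could use them to exhaust this disguise cheaply. To prevent this, the adversary gives away every set of products that has become too likely.

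**Proof:** Put

$$\epsilon=\frac1{2h},\qquad \kappa=\frac{e^2}{q},\qquad T=\Bigl\lfloor\frac{h}{2k\kappa}\Bigr\rfloor .$$

The assumptions give $T\ge2r$, $r\ge64$ and $q\ge120k$.

*The environment.* Choose $P$ uniformly among the sets of size $s$. Declare $a$ users *active*. For each active user $u$, draw independent bits $z_{u,p}$ for $p\in\mathcal P$ and $b_{u,1},\dots,b_{u,n}$, each equal to 0 with probability $\epsilon$. Let $U$ consist of the active users with $b_{u,1}=\dots=b_{u,h}=1$. Then $|U|\le a$ and $\mathbf E|U|\ge a/2$. A member likes $P\cup\{p:z_{u,p}=1\}$. The other active users are dishonest.

To define their behavior, we describe an *ideal experiment* in which a referee answers for all active users, writing 1 for good and 0 for bad. The referee also makes announcements and maintains a set $R\subseteq P$ of revealed products, initially empty. Let $\mathcal H$ be the history of probes, answers and announcements. A user's first $T$ probes are *early* and the rest are *late*. When an active user $u$ is to probe $p$, the referee proceeds as follows.

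1. If this is the first late probe of $u$, it announces whether $u\in U$.
2. While some nonempty set $A$ disjoint from $R$ has $\mathbf P[A\subseteq P\mid\mathcal H]>\kappa^{|A|}$, it takes the first such set in a fixed order. It announces whether $A\subseteq P$, and if so adds $A$ to $R$.
3. If the probe is early, it answers 1 if $p\in R$, and $z_{u,p}$ if $p\notin P$. Otherwise $p\in P\setminus R$. We call this a *hit*, and the answer is the next unused bit $b_{u,i}$.
4. If the probe is late, it answers 0 for a non-member and truthfully for a member. For a member and $p\notin R$, it first announces $z_{u,p}$. If that bit is 0, the answer discloses whether $p\in P$, and in that case $p$ is added to $R$.

Step 2 terminates, since no set is asked about twice. The algorithm's choices depend only on its own coins and on earlier answers, so they do not affect these conditional probabilities.

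An *overflow* occurs when some user has its $(h+1)$st hit. Until then, the referee's answers for members are truthful. In the real environment, the dishonest users simulate the referee and give its answers until the first overflow, and answer 0 afterwards. The two executions thus agree unless there is an overflow. Let $w$ and $\bar w$ be the expected waste of $U$ in the real and ideal executions.

*Overflow is rare.* Work in the ideal experiment and fix an active user. For $S\subseteq\{1,\dots,T\}$, let $f(S)$ be the probability that its probes with serial numbers in $S$ all occur and are hits. Thus $f(\emptyset)=1$.

Condition on $\mathcal H$ just after Step 2 of probe number $\max S$. This probe can be a hit only if its product is outside $R$. Let $S'$ index the earlier probes in $S$ whose products are now in $R$. The history determines whether those probes were hits. The remaining products are distinct and outside $R$, so they all lie in $P$ with probability at most $\kappa^{|S\setminus S'|}$. Therefore

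$$f(S)\le\sum_{S'\subseteq S\setminus\{\max S\}}\kappa^{|S\setminus S'|}f(S').$$

Since $\sum_{j<d}\binom{d-1}{j}j!\le d!$, induction gives $f(S)\le|S|!\,\kappa^{|S|}$. The expected number of $k$-element sets of hits is then at most $(T\kappa)^k$. So this user overflows with probability at most

$$(T\kappa)^k\Big/\binom hk\le(T\kappa k/h)^k\le2^{-k}.$$

Waste always lies between 0 and $mn$. Hence $w\ge\bar w-m^2n2^{-k}\ge\bar w-1$.

*Revealing products is expensive.* Still in the ideal experiment, define

$$\Psi=|R|+\ln\binom{n-|R|}{s-|R|}-\mathrm{Ent}(P\mid\mathcal H).$$

Here $\mathrm{Ent}$ is the entropy, in nats, of the current conditional distribution of $P$. Initially $\Psi=0$, and always $\Psi\ge|R|$.

Adding one product to $R$ changes the first two terms by at most $1-\ln q$. Disclosing whether an event of conditional probability $\pi$ occurred lowers the entropy by at most $\pi\ln(e/\pi)$ in expectation. We bound the expected change of $\Psi$ in each step.

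- In Step 1 it is at most $\pi\ln(e/\pi)\le\pi k+1/m$, where $\pi=\mathbf P[u\in U\mid\mathcal H]$.
- For each question in Step 2 we have $\pi>\kappa^{|A|}$. The change is at most $\pi\ln(e/\pi)+\pi|A|(1-\ln q)\le\pi(1-|A|)\le0$.
- In Step 3 the answer is either already known or a bit that has never been read. In the latter case its distribution given $P$ and $\mathcal H$ is the same whether or not the probe is a hit. So $\Psi$ does not change.
- In Step 4 only a member's probe with $p\notin R$ matters. The bit $z_{u,p}$ is independent of $P$ and $\mathcal H$. With $\pi=\mathbf P[p\in P\mid\mathcal H]$, the change is at most $\epsilon\pi(\ln(e/\pi)+1-\ln q)=\epsilon\pi\ln(\kappa/\pi)\le\epsilon\kappa$.

A member that makes a late probe wastes at least $T/2$ probes, and its late probes are no more numerous than its waste. Summing the changes gives

$$\mathbf E|R|\le1+(2k/T+\epsilon\kappa)\,\bar w\le1+9k^2\kappa\,\bar w/h,\tag{3}$$

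where $R$ now denotes the final set.

*Conclusion.* Suppose that $\mathbf P[|R|>r/4]\ge1/8$. Then (3) gives $\bar w\ge rh/(576k^2\kappa)$. This exceeds 2, so $w=\Omega(rqh/k^2)$.

Otherwise, with probability at least $3/4$ there is no overflow and $|R|\le r/4$. On this event, a member with a late probe wastes at least $r$ probes. Any other member probes at most $|R|+h\le r/2$ products of $P$, and hence at least $r/2$ products outside $P$. Let $X$ count the members' probes outside $P$ in the real execution. We obtain

$$\mathbf E[X]+w\ge\frac r2\Bigl(\frac a2-\frac a4\Bigr)=\frac{ra}8.$$

Each of these probes is bad with probability $\epsilon$, given $P$, $U$ and the past. So $w\ge\epsilon\,\mathbf E[X]$, and it follows that $w\ge\epsilon ra/16=ra/(32h)$. ∎

**Proof of Theorem 5.1:** By Lemma 5.1, it remains to force waste $\tilde\Omega(M)$ for $M=\min\{qa,\ r\sqrt{qa}\}$. If $a\le q$, then $M\le rq$ and Lemma 5.1 suffices. Otherwise let

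$$h=\bigl\lceil\max\{k,\ 30kr/q,\ \sqrt{a/q}\}\bigr\rceil.$$

If $h\le r/4$, apply Lemma 5.2. We have $rqh\ge r\sqrt{qa}$, and $ra/h=\tilde\Omega(\min\{ra,\ qa,\ r\sqrt{qa}\})=\tilde\Omega(M)$.

If $h>r/4$, then $r=O(k)$, or $q=O(k)$, or $r=O(\sqrt{a/q})$. In each case $M=\tilde O(a)$. Since $a\le\min\{m,qa\}$, Lemma 5.1 again suffices. ∎

**5.2 The need for critics.** The burden placed on critics was one reason for abandoning committees in [4]. We now show that it cannot always be avoided.

Say that a centralized algorithm has *load $T$* if it gives no user more than $T$ probes. It may abandon an unsatisfied user, but only after $T$ probes. The first $T$ rounds of a distributed algorithm under the round-robin schedule form an algorithm of load $T$.

THEOREM 5.2. *Let $r\le s\le n$ and $q=n/s$. Let $\lambda\ge2$, $h\ge1$ and $T$ be integers with $\lambda r\le T\le q/4$ and $\lambda rm\,T^h/q^{h+1}\le1/4$. There is a random environment with a SIG such that $|P|=s$, $\mathbf E|U|=m/\lambda^h$, and every algorithm of load $T$ has expected cost at least $\lambda r\,\mathbf E|U|/4$. If $h=1$, all users are honest.*

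**Proof:** Choose $P$ uniformly. For every user draw independent bits $z_{u,p}$ and $b_{u,i}$, each equal to 1 with probability $1/\lambda$. The members are the users with $b_{u,1}=\dots=b_{u,h}=1$, and they like $P\cup\{p:z_{u,p}=1\}$. If $U$ is empty, its cost is 0.

A non-member answers $z_{u,p}$ outside $P$. It answers $b_{u,i}$ to its $i$th probe in $P$ for $i\le h$, and 0 to later probes in $P$. For $h=1$, this is an honest user who dislikes all of $P$.

Compare this with the ideal execution in which every user answers its $i$th probe in $P$ by $b_{u,i}$, for all $i$. There all answers are independent bits, and the transcript is independent of $P$. The two executions agree until some user makes $h+1$ probes in $P$.

Consider the first $B=\lambda rm$ probes of the ideal execution, or all of them if there are fewer. A user is satisfied by its first $t$ probes with probability at most $t/(\lambda r)$. So its number of probes, capped at $\lambda r$, has expectation at least $\lambda r/2$. We are thus considering at least $B/2$ probes in expectation.

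Condition on these probes and their answers, and let $t_u\le T$ of them belong to $u$. The probability that some user has $h+1$ of them in $P$ is at most

$$\sum_u(t_u/q)^{h+1}\le BT^h/q^{h+1}\le1/4.$$

The probability that a given user has any of them in $P$ is at most $T/q\le1/4$. If neither event occurs, the two executions agree on all these probes. Moreover, that user's bits $b_{u,i}$ are unread, so it is a member with probability $\lambda^{-h}$. The real expected cost is therefore at least $(B/2)(\lambda^{-h}/2)$. ∎

COROLLARY 5.1. *Let $m=n$, and consider SIGs with $|P|=2r$. The centralized algorithm $\mathcal A_{\rm crit}(2)$ always has expected cost $\tilde O(r|U|+n)$.*

*(a) If $r\ge\sqrt n$, a deterministic distributed algorithm also has cost $\tilde O(r|U|+n)$.*

*(b) Fix $0<\alpha<1/2$ and $0<\delta<1-2\alpha$, and let $r=\lfloor n^\alpha\rfloor$. There is $c>0$ such that, for large $n$, some random environment with $r\,\mathbf E|U|=O(n)$ forces expected cost $\Omega(n^{1+c})$. This applies to all distributed algorithms and all algorithms of load $\lfloor n^{-\delta}q\rfloor$.*

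*(c) If $r\ge2$ and $16r^6\le n$, some random environment with only honest users and $r\,\mathbf E|U|=n$ forces expected cost $rn/4$. This applies to all distributed algorithms and all algorithms of load $\lfloor n/(16r^4)\rfloor$.*

**Proof:** The first statement is Theorem 3.1. Part (a) follows from Theorem 4.1(a), since $q\le r$.

For (b), choose a constant $h\ge2/\delta$ with $\alpha(1+1/h)<1-\alpha-\delta$, and put $\lambda=\lfloor r^{1/h}\rfloor$. For large $n$ we have $\lambda r\le T\le q/4$, and $\lambda rm\,T^h/q^{h+1}\le n(T/q)^{h+1}\le1/n$. Also $r\,\mathbf E|U|=\Theta(n)$, so Theorem 5.2 gives cost $\Omega(\lambda n)$.

For (c), apply Theorem 5.2 with $h=1$ and $\lambda=r$. ∎

## 6 Discussion of results

**6.1 Running time.** The algorithm of Theorem 4.2 takes exponential time. Under a complexity assumption, no polynomial-time algorithm has the same guarantee.

Manurangsi [14, Theorem 1] shows that no polynomial-time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $d\binom k2$ edges, where $d=2^{-\sqrt{\log_2N}}$. The assumption is that 3SAT on $v$ variables has no $O(2^{v^{1-\delta}})$-time algorithm for any constant $\delta>0$. The reduction is deterministic, so the theorem extends to randomized algorithms if the assumption does.

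PROPOSITION 6.1. *If a polynomial-time algorithm has the guarantee of Theorem 4.2, even just for honest users, then these two cases can be distinguished in randomized polynomial time.*

**Proof:** We may assume that $N$ is large, that $k\ge4$, and that there are at least $\binom k2$ edges. Let the products be the edges. Put $m=n^2$ and $r=\lfloor\binom k2/2\rfloor\ge k^2/8$. The guaranteed waste is then at most $mL$, where $L=\mathrm{polylog}(N)$. Each user rejects each vertex independently with probability $1/k$, and likes the edges with no rejected endpoint.

If there is a $k$-clique, the users who reject none of its vertices form a SIG of expected size at least $m/4$. By Markov's inequality, at least $m/8$ users in expectation are satisfied with at most $8L$ bad answers.

In the other case, averaging over $k$-subsets shows that any $r$ edges span at least $k/(2\sqrt d)$ vertices. A satisfied user therefore makes at least $k/(4\sqrt d)$ probes that touch a vertex new to it. Each such probe is bad with conditional probability at least $1/k$. Since $d^{-1/2}/L\to\infty$, Chernoff's bound shows that only $o(m)$ users in expectation are satisfied with at most $8L$ bad answers. Counting these users in a constant number of independent runs separates the two cases. ∎

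**6.2 What remains open.** Proposition 6.1 concerns the sharp waste bound. It does not exclude cost $\tilde O(r|U|+m+n)$ in polynomial time, which Theorem 3.1 achieves only in quasi-polynomial time.

Our proof that the term $r\sqrt{q|U|}$ is necessary uses adaptive dishonest users. We do not know the optimal waste when everybody is honest. We have also not determined the logarithmic factors, or the optimal waste for $r\le|P|<2r$, where Theorem 3.1 still applies.
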